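# THE SQUARE-ROOT LAW FOR HEURISTIC TREE SEARCH WITH STATIONARY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurate a heuristic must be for polynomial search when its errors are not independent. The search space is an infinite uniform m-ary tree with one goal at a known depth N. At distance n from the goal the error has scale φ(n), where φ(n) is nondecreasing and φ(n)/n is nonincreasing. The normalized errors have bounded second moment and the same joint law in every subtree, wherever the goal lies. They may otherwise depend on each other in any way. Complexity is the number of nodes the best algorithm needs to succeed with probability 3/4 under the worst such law. We prove four results.

(1) For φ(n) of order $n^\beta$, the complexity is polynomial if and only if β < 1/2.

(2) Suppose the errors are also Gaussian and symmetric among siblings. For 0 ≤ β ≤ 1/2 the complexity is then $N^{1+4\beta}$, up to logarithmic factors. It is polynomial when $\varphi(n)=O(\sqrt{n\log n})$, and is not when $\varphi(n)/\sqrt{n\log n}\to\infty$.

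(3) If $\sum\varphi(n)^{-2}<\infty$, the complexity is $m^{N-o(N)}$, as for blind search.

(4) An admissible heuristic with stationary relative error at most ε, for any fixed ε > 0, can force every algorithm to generate $\exp(N^{1/2-o(1)})$ nodes.

All the polynomial bounds are attained by one algorithm, SP, which does not know the law of the errors.

## 1. INTRODUCTION

The exchange between the precision of a heuristic and the cost of search has been studied for independent errors [1]–[5] and for adversarial errors [6]–[8]. With independent errors, A* is polynomial essentially only when the errors grow logarithmically with the distance [2], [3]. Zhang and Zhang [1] proposed to pass this limit by testing whole subtrees statistically. Their tests assume independent observations. However, a heuristic that misjudges a state tends to misjudge its descendants in the same way, and then a larger sample need not help.

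Here independence is replaced by stationarity. Statistical inference still removes the exponential explosion for errors up to about the square root of the distance. Beyond that scale no algorithm can guarantee to do so.

## 2. ALGORITHM SP IN TREE T

### 2.1. Statistic a(v)

The nodes of T are the finite words over {1,…,m}, where m ≥ 2. The depth of v is |v|, and u ⪯ v means that u is v or an ancestor of v. The solution path is $s_0,\dots,s_N$, from the root to the unique goal. As in [1], h*(v) is the distance in T from v to $s_N$. Logarithms are natural, and m is fixed in asymptotic statements.

Throughout Sections 2 and 3, φ is positive and nondecreasing, and φ(n)/n is nonincreasing. Put $\Psi(n)=\sum_{j=1}^n 1/\varphi(j)$. The heuristic information at v is

$$a(v)=\Psi(h^*(v))+Y(v).$$

An error Y of order one thus moves the estimated distance by about φ(h*). This is Pearl's φ(n)-type error, reformulated on a scale where the noise is additive. A constant φ gives additive errors. The choice Ψ(n) = log(n+1) gives relative errors.

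<u>Hypothesis S:</u> The law of Y does not depend on the goal, and $EY(v)^2\le1$. For every node u, the field $(Y(uv))_{v\in T}$ has the same law as Y.

<u>Hypothesis G:</u> Hypothesis S holds and Y is a centered Gaussian field. Its law is unchanged when the m subtrees below any node are permuted.

Neither hypothesis asks that correlations decay.

An algorithm starts with the root. In each step it generates one child v of a generated node and reads a(v). Reading a(v) again gives the same value. It succeeds when it generates the goal. It may be randomized, and it knows m, N and φ.

Let $Q_S(N)$ be the least q such that some algorithm succeeds within q steps with probability at least 3/4, for every goal at depth N and every law satisfying Hypothesis S. Define $Q_G(N)$ in the same way for Hypothesis G. Clearly $N\le Q_G(N)\le Q_S(N)\le 2m^N$.

The upper and lower bounds are governed by one sum. For an integer K ≥ 1, put

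$$w_k=\frac1{\varphi(N+1+k)},\qquad I=I_N(K)=\sum_{k=0}^{K-1}w_k^2 .$$

<u>Generation means in a subtree</u>

Let $A_k(u)$ be the mean of Y over the $m^k$ nodes lying k generations below u. These means need not converge to a constant. The next lemma shows that the means of sibling subtrees nevertheless stay close to each other.

<u>Lemma 1:</u> Under Hypothesis S, for every node p,

$$\sum_{c\text{ child of }p}\ \sum_{k\ge0}E\big(A_k(c)-A_{k+1}(p)\big)^2\le m .$$

Proof: By stationarity, $\alpha_k=EA_k(u)^2$ does not depend on u. Since $A_{k+1}(p)$ is the mean of the m values $A_k(c)$,

$$\sum_cE\big(A_k(c)-A_{k+1}(p)\big)^2=m(\alpha_k-\alpha_{k+1}).$$

The sum over k is at most $m\alpha_0\le m$. ∎

### 2.2. Algorithm SP

Algorithm SP (statistical probing) has integer parameters K and R. A *probe* from c is a path $v_0=c,v_1,\dots,v_{K-1}$ in which each node is a uniformly random child of the one before. Probes may go deeper than N.

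Step 1: Put the root in OPEN with score 0.

Step 2: Remove from OPEN a node p of largest score, and expand it as follows.

(1) From each child c of p, run R independent probes. Let t(c) be the average of $\sum_{k<K}w_ka(v_k)$ over these probes. Let $\bar t$ be the mean of the m values t(c).

(2) Accept c if $t(c)-\bar t\le -I/2$. Otherwise reject it.

(3) Put every child in OPEN. Its score is the score of p plus 1 if it was accepted, and minus 1 if it was rejected.

Step 3: Repeat Step 2, stopping as soon as the goal is generated.

One expansion takes at most mRK steps. In the proofs we regard the probes from all nodes as drawn in advance. A probe that meets the goal only ends the search sooner.

Call c *misjudged* if it is on the solution path and rejected, or off the path and accepted. For a child c of p, put

$$D(c)=\sum_{k<K}w_k\big(A_k(c)-A_{k+1}(p)\big).$$

Let $Z_1,\dots,Z_R$ be the values of $\sum_kw_kY(v_k)$ on the probes from c. Given Y, they are independent with mean $\sum_kw_kA_k(c)$. Let η(c) be their average minus this mean.

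<u>Lemma 2:</u> If a child c of p is misjudged, then either |D(c)| ≥ I/4, or |η(c′)| ≥ I/8 for some child c′ of p. Under Hypothesis S,

$$\sum_{c\text{ child of }p}ED(c)^2\le mI,\qquad E\eta(c)^2\le KI/R .$$

Proof: Let σ(c) be the part of t(c) that comes from Ψ(h*). With bars denoting means over siblings,

$$t(c)-\bar t=(\sigma(c)-\bar\sigma)+D(c)+(\eta(c)-\bar\eta).$$

If p is off the solution path, all the σ(c) are equal.

Now let p be on the path, at distance n ≤ N from the goal. Nodes k generations below a wrong child have h* = n+1+k. Those k generations below the right child have h* ≤ n−1+k. Since

$$\Psi(n+1+k)-\Psi(n-1+k)\ge2w_k,$$

the right child has σ at least 2I below the common value of the others. Hence $\sigma(c)-\bar\sigma\le-I$ for the right child, and $\sigma(c)-\bar\sigma\ge0$ for the others.

In all cases a misjudgment requires $|D(c)|+|\eta(c)-\bar\eta|\ge I/2$, which gives the first assertion.

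The bound on D follows from the Cauchy–Schwarz inequality and Lemma 1. Minkowski's inequality gives $EZ_1^2\le(\sum w_k)^2\le KI$. Conditional independence then gives the bound on η. ∎

### 2.3. The Complexity of SP

<u>Theorem 1:</u> Assume Hypothesis S, let 0 < δ < 1, and suppose $I_N(K)\ge80mN/\delta$. With R = K, algorithm SP finds the goal within $mNK^2$ steps with probability at least 1−δ.

Proof: By Lemma 2 and Markov's inequality, a given node has a misjudged child with probability at most 16m/I + 64m/I. So with probability at least 1−δ, none of $s_0,\dots,s_{N-1}$ has one. In that case SP expands only these nodes. ∎

For Gaussian errors a constant value of I is enough. The quantities D turn out to be exactly independent along every path, so backtracking can repair the occasional mistake.

<u>Theorem 2:</u> Assume Hypothesis G and $I_N(K)\ge3000\log m$. Put $\lambda=\lceil\log(256mN^2)\rceil$ and $R=\lambda^2K$. With probability at least 3/4, SP finds the goal within $16m\lambda^2NK^2$ steps.

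Proof: (1) *Independence.* Take distinct nodes p and p′, named so that p′ is not an ancestor of p. Permute the subtrees below p′. This leaves D(c) unchanged for every child c of p. It permutes the values D(c′) at the children of p′, and these values sum to zero. By symmetry ED(c)D(c′) is the same for all c′, so it is zero.

The D's are jointly Gaussian, so different sibling groups are mutually independent. Symmetry and Lemma 2 also give $ED(c)^2\le I$.

Call c *noisy* if |D(c)| ≥ I/4. This has probability at most $\pi=2e^{-I/32}$. The assumption on I gives $x:=2\pi^{1/4}\le1/(4m^2)$.

(2) *Exposed nodes.* Let v leave the solution path at $s_i$, where i < N, and put d = |v|−i. Call v *exposed* if the following holds for some l ≥ 1: among the d nodes after $s_i$ on the way to v, together with $s_{i+1},\dots,s_{i+l}$, at least (d+l)/2 are noisy. Also call $s_0,\dots,s_{N-1}$ exposed.

For a given l, one of the two chains must contain at least (d+l)/4 noisy nodes. By (1), each chain does so with probability at most $2^{d+l}\pi^{(d+l)/4}=x^{d+l}$. Therefore

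$$P(v\text{ exposed})\le2\sum_{l\ge1}x^{d+l}\le x^d\le(2m)^{-2d},$$

and

$$\sum_v\sqrt{P(v\text{ exposed})}\le N+N\sum_{d\ge1}m^d(2m)^{-d}=2N. \tag{1}$$

In particular, the mean number of exposed nodes is at most 2N. With probability at least 7/8 there are at most 16N of them.

(3) *Sampling errors.* Given its probe, $Z_j$ is centered Gaussian with variance at most KI. So its $L^\lambda$ norm is at most $\sqrt{\lambda KI}$.

For independent variables and λ ≥ 2, symmetrization and Khintchine's inequality [12] give

$$\Big\|\sum (Z_j-EZ_j)\Big\|_\lambda\le2\sqrt\lambda\,\Big\|\big(\sum Z_j^2\big)^{1/2}\Big\|_\lambda .$$

Apply this conditionally on Y, integrate, and use Minkowski's inequality. The result is

$$\|\eta(c)\|_\lambda\le2\lambda\sqrt{KI/R}=2\sqrt I .$$

Hence $P(|\eta(c)|\ge I/8)\le(16/\sqrt I)^\lambda\le e^{-\lambda}$.

Call a node *badly sampled* if one of its children has |η| ≥ I/8. This has probability at most $me^{-\lambda}\le(16N)^{-2}$. By Cauchy–Schwarz and equation (1), the probability that some exposed node is badly sampled is at most 1/8.

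(4) *The search.* Suppose no exposed node is badly sampled. We show by induction that SP expands only exposed nodes. If this has held so far, then by Lemma 2 every misjudged node so far is noisy.

Let the next selected node v leave the path at $s_i$, with d = |v|−i. Some $s_{i+l}$ with l ≥ 1 is in OPEN, and its score is no larger than that of v. If the two chains contain $e_1$ and $e_2$ misjudged nodes, then

$$-d+2e_1\ge l-2e_2.$$

Thus $e_1+e_2\ge(d+l)/2$, and v is exposed.

So with probability at least 3/4 the search ends within 16N expansions. Each takes at most $m\lambda^2K^2$ steps. ∎

## 3. ARBITRARY ALGORITHMS IN TREE T

### 3.1. Inherited Errors

In Sections 3 and 4 the goal is uniformly random at depth N. The error laws that we construct depend on N but not on the algorithm. The bounds therefore hold even for algorithms that know the law.

If $s_i$ is the last path node with $s_i\preceq v$, then h*(v) = N+|v|−2i. Telescoping gives

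$$\Psi(h^*(v))=\Psi(N+|v|)-\sum_{j\ge1:\ s_j\preceq v}f_j(|v|-j), \tag{2}$$

where

$$f_j(k)=\Psi(N-j+k+2)-\Psi(N-j+k).$$

So each correct move lowers the statistic throughout the subtree below it. We shall give every node a random disturbance that its descendants inherit with the same profile. A correct move will then look like a small change in one disturbance.

<u>Lemma 3:</u> Let 0 < γ ≤ 1/2 and J = ⌊(1−γ)N⌋. There are vectors $B_k$ (k ≥ 0) and $e_j$ (0 ≤ j ≤ J) such that

$$\langle B_k,e_j\rangle=f_j(k),\qquad|e_j|^2\le2,\qquad|B_k|^2\le8w_k^2/\gamma^4 .$$

Proof: Put u(x) = 1/φ(x+1) + 1/φ(x+2), so that $f_j(k)=u(N-j+k)$. The two monotonicity conditions on φ give

$$0\le u(x)-u(x+1)\le\frac{u(x)}{x+2},\qquad f_j(k)\le\frac{2w_k}\gamma\quad(j\le J). \tag{3}$$

Hence $0\le f_j(k)-f_{j-1}(k)\le2w_k/(\gamma^2N)$ for 1 ≤ j ≤ J. Take

$$B_k=\Big(f_0(k),\ \sqrt N\big(f_1(k)-f_0(k)\big),\ \dots,\ \sqrt N\big(f_J(k)-f_{J-1}(k)\big)\Big).$$

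Let $e_j$ have first coordinate 1, the next j coordinates $N^{-1/2}$, and the rest 0. The inner product telescopes to $f_j(k)$, and $|e_j|^2\le 2$. Finally $|B_k|^2\le4w_k^2+4w_k^2/\gamma^4$. ∎

<u>Lemma 4:</u> Let a target be uniform in generation r of an m-ary tree. Suppose that generating z reveals X(z) = ξ(z) − μ(z), where:

- the ξ(z) are independent standard Gaussian vectors, of finite or countable dimension, independent of the target;
- μ(z) is determined by z and the target;
- |μ(z)| ≤ θ+ν on the path to the target, and |μ(z)| ≤ ν elsewhere.

Then for $1\le q<m^r$, any algorithm generates the target within q steps with probability at most

$$\frac{r\theta^2+q\nu^2+\log2}{\log(m^r/q)} .$$

Proof: Stop the algorithm at the target or after q steps. Let P be the joint law of the target and the record of the run. Let $P_0$ be the same law when μ = 0. By the chain rule for relative entropy [13],

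$$KL(P\|P_0)=\tfrac12E\sum_{z\text{ generated}}|\mu(z)|^2\le r\theta^2+q\nu^2 .$$

Under $P_0$ the observations carry no information about the target. So the event F of success has $P_0(F)\le qm^{-r}$. The data-processing inequality gives $P(F)\log(1/P_0(F))\le KL(P\|P_0)+\log2$. ∎

<u>Crossing a block</u>

Attach an infinite chain of fictitious ancestors above the root, at depths −1, −2, …. Write $v^{(k)}$ for the k-th ancestor of v, with $v^{(0)}=v$. Give every node z, real or fictitious, an independent standard Gaussian vector ξ(z). If Y(v) is one fixed function of $\xi(v^{(0)}),\xi(v^{(1)}),\dots$, then Y is stationary and symmetric among siblings.

The time to *cross the block* (i, i+r] is the number of steps from the generation of $s_i$ to that of $s_{i+r}$.

To bound this time, give the algorithm the node $s_i$ for free, together with ξ(z) for every z that is not a proper descendant of $s_i$. These data are independent of the later moves of the solution path. They determine the terms j ≤ i of (2), and they determine a(v) whenever v is not a proper descendant of $s_i$.

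Say that μ *absorbs* the block if replacing ξ by ξ−μ in the formula for Y produces exactly the terms i < j ≤ i+r of (2). All ancestors of a generated node have themselves been generated. So if μ absorbs the block, everything read before $s_{i+r}$ can be computed from the free data and the values X(z) at generated nodes. Lemma 4, applied to the subtree of $s_i$, then bounds the probability of crossing within q steps.

### 3.2. The Lower Bounds

<u>Theorem 3:</u> Let r = 100⌈log 2K⌉. If r ≤ N/2 and $I_N(K)\le10^{-5}\log m$, then

$$Q_G(N)\ge\frac{NK^2}{8r^2}.$$

Proof: (1) *The errors.* Use Lemma 3 with γ = 1/2, so that $|B_k|^2\le128w_k^2$. Give each node one further Gaussian coordinate ξ′(z). Put $\chi_k=\min(k/K,1)^2$ and ρ = 1−1/K, and define

$$Y(v)=\sum_{k\ge0}\left[\frac{1-\chi_k}{16\sqrt I}\,\langle B_k,\xi(v^{(k)})\rangle+\frac{\rho^k}{\sqrt{2K}}\,\xi'(v^{(k)})\right].$$

The two parts are independent, and each has variance at most 1/2. So Hypothesis G holds.

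(2) *Absorbing one move.* Fix j ≤ N/2 and write $f=f_j$. Shifting $\xi(s_j)$ by $16\sqrt I\,e_j$ changes Y by $(1-\chi_k)f(k)$ in generation k below $s_j$.

It remains to produce $g(k)=\chi_kf(k)$, where g(0) = 0. For each k ≥ 1, shift ξ′ at every node k generations below $s_j$ by

$$\sqrt{2K}\,\big(g(k)-\rho g(k-1)\big).$$

The effect on Y telescopes to g(k).

These shifts are small. Put κ = min(k,K). Since the $w_k$ are nonincreasing, (3) gives

$$f(k)\le f(k-1)\le4\sqrt{I/\kappa},\qquad f(k-1)-f(k)\le f(k-1)/\kappa .$$

Also $\chi_{k-1}\le\kappa^2/K^2$ and $0\le\chi_k-\chi_{k-1}\le2\kappa/K^2$. Now

$$g(k)-\rho g(k-1)=(\chi_k-\chi_{k-1})f(k)+\chi_{k-1}\big(f(k)-f(k-1)\big)+\chi_{k-1}f(k-1)/K .$$

Its absolute value is at most $4\kappa f(k-1)/K^2\le16\sqrt I\,K^{-3/2}$. Each shift of ξ′ is therefore at most $23\sqrt I/K$ in absolute value.

(3) *One block.* Adding the shifts for r moves absorbs any block of length r within the first N/2 levels, with

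$$\theta^2=512I,\qquad\nu=23r\sqrt I/K.$$

Take $q=\lfloor K^2/r\rfloor$, which is at most $m^{r/2}$. By Lemma 4, the block is crossed within q steps with probability at most

$$\frac{1041\,Ir+\log2}{(r/2)\log m}\le\frac1{10}.$$

If q = 0, the probability is zero.

(4) *All blocks.* There are M = ⌊N/(2r)⌋ ≥ N/(4r) consecutive blocks, and they are crossed in disjoint periods of time. A successful run of fewer than $NK^2/(8r^2)$ steps crosses more than M/2 of them within q steps each. By Markov's inequality this has probability at most 1/5. ∎

<u>Theorem 4:</u> If $\sum_n\varphi(n)^{-2}<\infty$, then $Q_G(N)$ and $Q_S(N)$ are both $m^{N-o(N)}$.

Proof: Fix 0 < γ < 1/2 and put $I=I_N(\infty)$, which tends to 0 as N → ∞. The field

$$Y(v)=\frac{\gamma^2}{\sqrt{8I}}\sum_{k\ge0}\langle B_k,\xi(v^{(k)})\rangle$$

satisfies Hypothesis G by Lemma 3. Shifting each $\xi(s_j)$ by $\sqrt{8I}\,e_j/\gamma^2$ absorbs the block (0, J], with $\theta^2=16I/\gamma^4$ and ν = 0. The probability of crossing this block within $m^{(1-2\gamma)N}$ steps is at most

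$$\frac{16IN/\gamma^4+\log2}{(\gamma N-1)\log m},$$

which tends to 0. Since γ is arbitrary, the lower bound follows. Blind search gives the upper bound. ∎

Non-Gaussian errors can concentrate their variance on a few levels. The next theorem uses this to show that Theorem 1 needs I of order N, up to a factor log 2K.

<u>Theorem 5:</u> Let r = 100⌈log 2K⌉. If r ≤ N/8 and $I_N(K)\le10^{-6}N/r$, then $Q_S(N)>K$.

Proof: Put H = ⌊N/8⌋, so that H ≥ r and H ≥ N/9. Draw U uniformly from {0,…,H−1}, independently of ξ. Call a node *active* if its depth is congruent modulo H to one of U+1,…,U+r. With γ = 1/2, define

$$Y(v)=20\sum_{k<K:\ v^{(k)}\text{ active}}\langle B_k,\xi(v^{(k)})\rangle .$$

This field is stationary because U is uniform. Also $EY(v)^2\le400\,(r/H)\,128\,I\le1$.

Reveal U to the algorithm and consider the block (U, U+r], which lies within the first N/4 levels. During the K steps after $s_U$ is generated, no generated node lies K or more generations below a path node of this block. For those steps the shifts $e_j/20$ therefore absorb the block, with θ² = 1/200 and ν = 0.

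Since $K\le m^{r/2}$, Lemma 4 bounds the probability of crossing within K steps by

$$\frac{r/200+\log2}{(r/2)\log m}\le\frac1{10}. \tag{4}$$

∎

### 3.3. The Square-Root Law

Put $V(M)=\sum_{n\le M}\varphi(n)^{-2}$, so that $I_N(K)=V(N+K)-V(N)$.

<u>Corollary 1:</u> $Q_S$ is polynomially bounded if and only if $V(M)\ge M^c$ for some c > 0 and all large M. For φ(n) of order $n^\beta$, this holds exactly when β < 1/2.

Proof: If the condition holds, then $I_N(K)\ge K^c-N/\varphi(1)^2$ for large K. So Theorem 1 applies with δ = 1/4 and K polynomial in N.

Conversely, suppose $Q_S(N)\le N^p$ for an integer p and all large N. Theorem 5 with $K=N^p$ forces $I_N(N^p)>10^{-6}N/r$, where r = O(log N). Hence $V(2N^p)\ge\sqrt N$ for all large N. The condition follows because V is increasing. ∎

<u>Corollary 2:</u> $Q_G$ is polynomially bounded if and only if, for some integer p ≥ 2,

$$\liminf_{N\to\infty}\ \big(V(N^p)-V(N)\big)>0 .$$

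This holds if $\varphi(n)=O(\sqrt{n\log n})$. It fails if $\varphi(n)/\sqrt{n\log n}\to\infty$.

Proof: Suppose the condition holds. Apply it at $N,N^p,N^{p^2},\dots$ a fixed number of times and add. This gives $I_N(K)\ge3000\log m$ with K polynomial in N, so Theorem 2 applies.

If the condition fails, then for every p Theorem 3 applies with $K=N^p-N$ for infinitely many N. So no polynomial bounds $Q_G$.

The last two assertions follow from $\sum_{N<n\le N^p}1/(n\log n)\to\log p$. ∎

<u>Corollary 3:</u> Let φ(n) be of order $n^\beta$, with 0 ≤ β ≤ 1/2. There are constants c, C > 0 such that, for large N,

$$c\,N^{1+4\beta}/\log^2N\ \le\ Q_G(N)\ \le\ C\,N^{1+4\beta}\log^2N .$$

Proof: We have $N^{2\beta}\le(N+k)^{2\beta}\le N^{2\beta}+k$. So for $K=tN^{2\beta}$, the sum $I_N(K)$ is at most a constant times t, and at least a constant times log(1+t/2). Apply Theorem 2 with t large. For β > 0, apply Theorem 3 with t small. For β = 0, use $Q_G(N)\ge N$. ∎

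Note: The transition is abrupt. Under Hypothesis G, errors of order $\sqrt n\,(\log n)^{1/2}$ allow polynomial search. By Theorem 4, errors of order $\sqrt n\,(\log n)^{1/2+\epsilon}$ can force $m^{N-o(N)}$ steps.

### 3.4. Comparison with Earlier Results

For independent errors of scale φ, Pearl [3] found that the mean cost of A* grows exponentially in φ(N). Theorem 1 gives polynomial cost for every scale $n^\beta$ with β < 1/2, and needs no independence.

The idea of pruning by tests on subtrees belongs to Zhang and Zhang [1]. Under their independence hypothesis they state a bound CN² for errors up to φ(n) = n. By Corollary 3, no quadratic bound is possible for stationary errors once β > 1/4.

The square-root barrier is caused by dependence alone. Suppose the Y(v) are independent and identically distributed. The mean of a generation of about N⁴ nodes then has variance O(N⁻⁴), while the right and wrong subtrees differ by at least a constant times 1/N. Comparing these means gives polynomial search for every φ considered here.

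The later analyses of persistent random noise in [4] and [5] also take the errors to be independent. The bounds in [6]–[8] allow adversarial errors and are stated in terms of their size or number. We know of no earlier characterization of polynomial search under stationary dependent errors.

Several of our tools are classical. Evaluation by random descents appears in Abramson [9]. The scoring rule of SP is a form of the stack algorithm of sequential decoding [10]. Lemma 1 is an analysis of variance. Lemma 4 is a Fano-type argument, and the hiding of a weak path in independent noise on a tree was studied in [11]. The new step is that the single sum I controls both what probes can extract and what inherited errors can conceal.

## 4. ADMISSIBLE ESTIMATES

The errors built in Section 3 are unbounded. The setting of [2], and of Theorem 2 in [1], is an admissible estimate with bounded relative error. Independence cannot be dropped there either. In this section the algorithm reads h(v) in place of a(v).

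<u>Theorem 6:</u> There is an absolute constant c > 0 with the following property. For every 0 < ε < 1 and all large N, there is a stationary field W, independent of the goal and with values in [−ε, 0], such that:

(1) the estimate $h(v)=h^*(v)e^{W(v)}$ satisfies (1−ε)h* ≤ h ≤ h* at every node;

(2) for a uniformly random goal at depth N, any algorithm succeeds within

$$\exp\!\big(c\sqrt{\varepsilon N}\,/(\log N)^{1/4}\big)$$

steps with probability at most 1/5.

Proof: Away from the goal, log h = log h* + W. We use (2) with Ψ = log, and only at nodes that leave the solution path within the first N/4 levels. For j ≤ N/4,

$$f_j(k)=\int_0^2\frac{dy}{N+k+y-j}=\sum_{l\ge0}(j/N)^lF_l(k),$$

where

$$0\le F_l(k)=\int_0^2\frac{N^l\,dy}{(N+k+y)^{l+1}}\le\frac2{N+k}.$$

For a small absolute constant $c_0$, put

$$L=1+2\sqrt{\log N},\qquad r=\big\lfloor c_0\sqrt{\varepsilon N/L}\big\rfloor,\qquad K=\lfloor2^{r/2}\rfloor .$$

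For large N we have 100 ≤ r ≤ N/8. Define H, U and the active nodes as in Theorem 5.

Let ξ(z) have coordinates $\xi_l(z)$, l ≥ 0. Write $[x]_l$ for x clipped to the interval [−(l+1)L, (l+1)L]. Define

$$W(v)=-\frac\varepsilon2+20\sum_{k<K:\ v^{(k)}\text{ active}}\ \sum_{l\ge0}2^{-l}F_l(k)\,[\xi_l(v^{(k)})]_l .$$

This field is stationary. Among any H consecutive ancestors exactly r are active, and $\sum_l2^{-l}(l+1)=4$. Therefore

$$\Big|W(v)+\frac\varepsilon2\Big|\le160L\sum_{t=0}^{K-1}\frac r{N+tH}\le\frac{160Lr(1+\log K)}H\le\frac{1440Lr^2}N .$$

This is at most ε/2 when $c_0$ is small, which proves (1).

For (2), reveal U and consider the block (U, U+r]. For each j in the block, shift $\xi_l(s_j)$ by $\mu_l(s_j)=(2j/N)^l/20$. Since 2j/N ≤ 1/2, we have $|\mu(s_j)|^2\le1/300$. Without clipping, these shifts would absorb the block for K steps, as in Theorem 5.

Only the r path nodes of the block are shifted. Clipping commutes with their shifts provided that $|\xi_l(s_j)|\le(l+1)L-1$ for all l and all j in the block. This fails with probability at most

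$$r\sum_{l\ge0}2N^{-2(l+1)^2}=O(1/N).$$

Outside that event, the run agrees with one computed from X = ξ−μ until the block is crossed or K steps have been spent on it. By Lemma 4 and the calculation (4), the block is crossed within K steps with probability at most 1/10 + O(1/N). Finally, $K\ge\exp(c\sqrt{\varepsilon N}/(\log N)^{1/4})$ for a suitable absolute c. ∎

Note: Three questions are not settled here. We do not know whether *bounded* stationary errors allow polynomial search for 1/2 ≤ β < 1. The degree of $Q_S$ for 0 ≤ β < 1/2 is not determined. All the results concern trees, and general graphs remain open.
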